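# The Hinge Loss Restores the Curse of Dimensionality in Tensor Product Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (1999) showed that the support vector machine (SVM) with squared hinge loss in the tensor product Sobolev space $\bigotimes^d H^m$ approaches the Bayes rule at a rate whose exponent does not depend on $d$. The ordinary hinge loss was left without a corresponding theorem. We show that its exponent does depend on $d$, and we determine it.

Let $d\ge2$, let the class probability lie in a ball of $\bigotimes^d H^m$ and between $1/4$ and $3/4$, and let the design density lie between $1/K$ and $K$. With the best nonrandom smoothing parameter, the worst-case excess misclassification rate of the hinge loss SVM is, up to logarithmic factors, $n^{-m/(2m+d)}$ for $m\le2$. For $m\ge3$ and sufficiently large $K$ it is $n^{-4m/(8m+2md-1)}$. The squared hinge loss attains the exponent $m/(2m+1)$ on the same class. For $m\le2$ the lower bound already holds for a uniform design and an additive class probability.

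## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$. Write $\rho$ for the density of $X$, and put $\eta(x)=2\Pr\{Y=1\mid X=x\}-1$. The Bayes rule is $\operatorname{sign}\eta$. The misclassification rate of $\operatorname{sign}f$ exceeds that of the Bayes rule by
$$\mathcal E(f)=\int|\eta|\,1\{\operatorname{sign}f\ne\operatorname{sign}\eta\}\,\rho .$$

Give $H^m([0,1])$ the squared norm $\sum_{\nu<m}(\int f^{(\nu)})^2+\int(f^{(m)})^2$. Let $\|\cdot\|$ be the tensor product norm on $H=\bigotimes^dH^m$, and let $J(f)=\|f\|^2-(\int f)^2$. The SVM with exponent $q$ minimizes
$$\frac1n\sum_{i=1}^n[(1-y_if(x_i))_+]^q+\lambda J(f)\tag{1}$$
over $H$. We study it on the class $\mathcal P$ of distributions with
$$\|\eta\|\le1,\qquad|\eta|\le1/2,\qquad1/K\le\rho\le K .$$

Lin (1999) identified the target of (1) as $\eta$ when $q=2$ and as $\operatorname{sign}\eta$ when $q=1$. His Theorem 2.2 gives a rate for $q=2$ in which $d$ enters only through logarithms. For $q=1$ he gave a simulation, and Lin (2000) later obtained rates for a first order spline kernel.

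There are now many upper bounds for the hinge loss under approximation or noise conditions. See Chen, Wu, Ying and Zhou (2004), Steinwart and Scovel (2007), Blanchard, Bousquet and Massart (2008), Hamm and Steinwart (2021), and Cabannes and Vigogna (2022). Kalogridis (2026) studies regression with general losses in tensor product spaces. On the negative side, Daniely, Linial and Shalev-Shwartz (2014) bound from below the approximation ratio of convex kernel methods for learning halfspaces. To our knowledge, the worst-case misclassification rate of (1) with $q=1$ has not been determined.

Slow convergence to the target would not settle this question. A function can be far from $\operatorname{sign}\eta$ and have the correct sign everywhere, as $\eta$ itself does. We must show that the SVM gets the sign wrong, whatever the value of $\lambda$.

The following elementary fact will be used throughout. Let $\bar f$ be $f$ clipped to $[-1,1]$, and let $o_f=(|f|-1)_+$. Let
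$$G(f)=E(1-Yf(X))_+-E(1-|\eta(X)|)$$
be the excess hinge risk, or excess GCKL in Lin's terminology.

**Lemma 1.1** *If $|\eta|\le1/2$, then $E[(1-Yf(X))_+\mid X]\ge1-\eta\bar f+o_f/4$, with equality where $|f|\le1$. Hence, on $\mathcal P$, $G(f)\ge\mathcal E(f)$ and $G(f)\ge\int o_f/(4K)$.*

Proof: The conditional risk of $\bar f$ is $1-\eta\bar f$. Undoing the clipping adds $o_f$ to the loss of one label, and that label has probability at least $1/4$. Where the sign is wrong, $|\eta|-\eta\bar f\ge|\eta|$. ∎

The inequality $G\ge\mathcal E$ is well known; see Zhang (2004). Section 2 records the benchmark for $q=2$, and Section 3 contains the results for $q=1$. The remaining proofs are in the appendix.

## 2 SVMs with $q=2$

For a comparison of worst cases we need Lin's rate to hold uniformly. No novelty is claimed for this version.

**Proposition 2.1** *Let $q=2$ and $\lambda=n^{-2m/(2m+1)}$. There is $A=A(m,d,K)$ such that, for large $n$, the minimizer $f$ of (1) satisfies*
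$$\sup_{\mathcal P}E\,\mathcal E(f)\le n^{-m/(2m+1)}(\log n)^A .$$

## 3 SVMs with $q=1$

Let $f_\lambda$ be any measurable choice of minimizer of (1) with $q=1$. Define
$$\gamma_1=\frac m{2m+d},\qquad\gamma_2=\frac{4m}{8m+2md-1},\qquad\gamma=\min(\gamma_1,\gamma_2).$$
Thus $\gamma=\gamma_1$ for $m\le2$ and $\gamma=\gamma_2$ for $m\ge3$.

**Theorem 3.1** *Let $d\ge2$. Let $K\ge1$ if $m\le2$, and let $K\ge K_0(m,d)$ if $m\ge3$. There is $A=A(m,d,K)$ such that, for large $n$,*
$$n^{-\gamma}(\log n)^{-A}\le\inf_{\lambda>0}\ \sup_{\mathcal P}E\,\mathcal E(f_\lambda)\le n^{-\gamma}(\log n)^A .$$
*For every $m$, the lower bound $n^{-\gamma_1}(\log n)^{-A}$ holds even if the supremum is restricted to uniform designs and additive $\eta$.*

**Remark 3.1** The exponent $\gamma_1$ is the usual one for $m$ derivatives in $d$ variables with no tensor product structure. So with linear or cubic spline kernels the hinge loss gains nothing from that structure in the worst case. For cubic splines and $d=10$, the exponent is $1/7$ for $q=1$, against $2/5$ for $q=2$.

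**Remark 3.2** Increasing $m$ does not repair this. We always have $\gamma<2/(d+3)$, and $\gamma$ decreases in $m$ from $m=3$ onward.

**Remark 3.3** As in Lin's theorems, $\lambda$ is not random. The infimum includes arbitrarily small $\lambda$, but we make no claim about data-driven choices. The unfavorable distribution may depend on $n$ and $\lambda$.

The theorem follows from three results. To state them, put
$$\beta_1=\frac1{2d+1},\qquad\beta_2=\frac2{2md+1},\qquad\lambda_j=n^{-\gamma_j/\beta_j},\qquad\varepsilon(\lambda)=\min\{1,(n^{2m}\lambda)^{-1/(4m-1)}\}.$$
Then $\lambda_j^{\beta_j}=\varepsilon(\lambda_j)=n^{-\gamma_j}$. The first result bounds the approximation error.

**Lemma 3.1** *Let $\beta=\min(\beta_1,\beta_2)$. For every distribution in $\mathcal P$ and every $\lambda\le1$ there is $f\in H$ with $|f|\le1$ and $G(f)+\lambda J(f)\le C\lambda^\beta$, where $C=C(m,d,K)$.*

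The second says that a large $\lambda$ produces wrong signs.

**Lemma 3.2** *Let $d\ge2$ and $j\in\{1,2\}$, with $K\ge K_0(m,d)$ if $j=2$. There are $A,c>0$ such that, for large $n$ and every $\lambda\ge(\log n)^A\lambda_j$, some distribution in $\mathcal P$ has $E\,\mathcal E(f_\lambda)\ge cn^{-\gamma_j}$. For $j=1$ it has a uniform design and an additive $\eta$.*

A $2\times2$ table shows the mechanism for $j=1$. Let $\eta$ be a small multiple of the additive table with rows $(5,2)$ and $(2,-1)$. Its sign is not additive. Since $\eta$ is small, the hinge loss effectively imposes $|f|\le1$. The best additive $f$ is then the constant $1$, which misclassifies one cell. Correcting that cell takes an interaction term. When the pattern repeats on a fine scale, the tensor product penalty makes interactions far more expensive than main effects.

The third result is the main step. It says that a small $\lambda$ also produces wrong signs.

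**Theorem 3.2** *Let $d\ge2$. There is $A=A(m,d)$ such that the following holds for large $n$. Suppose that the design is uniform, $0<\lambda\le1/n$, and $|\eta|\le\varepsilon(\lambda)(\log n)^{-A}$. Let $\sigma:[0,1]^d\to\{-1,1\}$ be measurable. With probability at least $1/3$, the set $\{\sigma f_\lambda<0\}$ has measure at least $(\log n)^{-A}$.*

Multiplication by a fine cutoff can increase the tensor product norm enormously, so we do not argue one neighborhood at a time. Suppose instead that the SVM followed both a weak signal and its negative. With pure noise labels, the criterion would then have two nearly optimal solutions that differ on a large set. We exclude this by concentration, averaging over small deformations of the cube, and resampling.

The plan resembles the way Aizenman and Wehr (1990) exclude coexisting phases in a random field. For the smallest $\lambda$ we also use sample compression, an idea of Littlestone and Warmuth (1986).

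## Appendix

### Conventions and preliminary estimates

Write $\ell=(1-yf(x))_+$ and $Q(f)=P_n\ell+\lambda J(f)$, where $P_n$ and $P$ denote sample and population means. Write $J(f,g)$ for the bilinear form of $J$, $|E|$ for Lebesgue measure, and $s=md$. Constants $C,c$ depend only on $m,d,K$, and $n$ is large.

A *parameter* is a number $(\log n)^{\pm A}$ with $A$ fixed. The symbol $\Lambda$ denotes a positive power of $\log n$ that may change from line to line. It may depend on parameters already fixed, but never on one still to be chosen.

For $\lambda\le1/n$ put $\varepsilon=\varepsilon(\lambda)$ and $N=n\varepsilon^2$. Then $n^{1/(4m-1)}\le N\le n$. Also $\lambda N^{2m}\le\varepsilon$, with equality if $\lambda\ge n^{-2m}$.

Uniform estimates below concern functions with $\|f\|\le n^{m+2}$. This suffices, because all our functions have $J(f)\le n^{2m+1}$, and $Q(f)\le1$ implies $|\int f|\le n+CJ(f)^{1/2}$ when both labels occur.

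Extend $f$ to a compactly supported function on $R^d$ by higher order reflection and a cutoff in each variable. Expand the extension in tensor products of sufficiently smooth, compactly supported orthogonal wavelets (Daubechies, 1992):
$$f=\sum_Bc_B\psi_B .$$
Here $|\psi_B|\le C$, and $\psi_B$ is supported in a fixed dilate of the dyadic box $B$. A *shape* is a choice of level and wavelet type in each variable. A shape of volume $1/D$ has $O(D)$ boxes, whose supports have bounded overlap. The wavelet description of Sobolev norms and Jensen's inequality give
$$\sum_B|B|^{1-2m}c_B^2\le C\|f\|^2,\qquad\sum_{B\text{ of one shape}}|B|\Psi(c_B)\le C\int\Psi(f).\tag{2}$$
Here $\Psi(t)$ may be $|t|$, $t^2$, or $\min(t^2,|t|/\kappa)$ for any $\kappa>0$. The last is within a factor 2 of a convex function.

By (2), boxes of volume below $n^{-C}$ contribute at most $n^{-10}$ in the sup norm. We disregard them, which leaves $\Lambda$ shapes.

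For $\tau\ge1/n$, keep the $k$ coefficients with $|c_B|>\tau$ and round them to multiples of $1/n$. The result is within $\Lambda\tau$ of $f$ and belongs to a fixed family $\mathcal N_k$ of at most $n^{Ck}$ functions. By (2), $k\le\Lambda M+CM^{1-2m}\|f\|^2/\tau^2$ for every $M\ge1$. This gives the known entropy bound (see Dũng, Temlyakov and Ullrich, 2018):
$$\{\|f\|\le R\}\text{ has a sup norm }\tau\text{-net of log cardinality at most }\Lambda(1+R/\tau)^{1/m}.\tag{3}$$

**Lemma A.1** *Let $\rho\le K$. Let $h(x,y,t)$ be $C$-Lipschitz in $t$, with $h(x,y,0)$ constant. Each of the following holds with probability at least $1-n^{-3}$.*

*(a) For given $1\le M\le n$ and all $f$,*
$$|(P_n-P)h(x,y,f(x))|\le\Lambda\sqrt{M/n}\,(\|f\|_1+M^{-m}\|f\|)+1/n .$$

*(b) Let $T$ be a large parameter and $f^T=\sum_{|c_B|>T}c_B\psi_B$. For all $f$ in $\mathcal K=\{\|f\|_1\le\Lambda,\ \|f\|\le\Lambda N^m\}$,*
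$$|(P_n-P)h(x,y,f^T(x))|\le\Lambda\varepsilon T^{-1/(4m)} .$$

Proof: We use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They bound the $L^k$ norm of the supremum over any class by $C$ times that of $\sup_f|n^{-1}\sum e_if(x_i)|$, where the $e_i$ are independent random signs. Take $k=\log n$.

By Bernstein's inequality, the maximum over $B$ of
$$\Big|n^{-1}\sum e_i\psi_B(x_i)\Big|\Big/\big(\sqrt{|B|/n}+1/n\big)$$
has $L^k$ norm at most $\Lambda$. So a shape of volume $1/D$ contributes at most $\Lambda(\sqrt{D/n}+D/n)\sup_f\sum|B||c_B|$.

For (a), bound the last sum by $C\|f\|_1$ if $D\le M$, and by $CD^{-m}\|f\|$ otherwise. Apply Markov's inequality and a union bound over dyadic values of $\|f\|_1+M^{-m}\|f\|$.

For (b), take $M=NT^{-1/(2m)}$. For $D>M$ use $\sum_{|c_B|>T}|B||c_B|\le CD^{-2m}\|f\|^2/T$. ∎

Suppose $n^{-2m}\le\lambda_0\le\min(\lambda,1/n)$. Taking $M=n\varepsilon(\lambda_0)^2$ in (a) and using $\|f\|\le J(f)^{1/2}+\|f\|_1$ gives
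$$|(P_n-P)\ell|\le\Lambda\varepsilon(\lambda_0)\Big(1+\int o_f\Big)+\frac\lambda2J(f).\tag{4}$$

The next lemma is needed only for very small $\lambda$.

**Lemma A.2** *Let $d\ge2$, $\rho=1$ and $|\eta|\le1/2$. Each of the following holds with probability tending to one.*

*(a) Any values $r_1,\dots,r_n$ at the design points are interpolated by some $g$ with $\|g\|^2\le\Lambda n^{2m-1}\sum r_i^2$.*

*(b) For given $\kappa>0$, $\Psi(t)=\min(t^2,|t|/\kappa)$, and all $f$,*
$$\int\Psi(f)+P_n\Psi(f)\le\Lambda\{1+P_n\Psi((-yf)_+)+n^{-2m}\|f\|^2\}.$$

*(c) Given a small parameter $\omega$, let the parameter $\tau$ be sufficiently small. Then every $f$ with $\|f\|\le\Lambda n^m$ and $|\{|f|\ge4\tau\}|\le2\tau$ has $P_n\min(|f|,1)\le\omega$.*

Proof: (a) Let $k=\lfloor\log_2n\rfloor$ and $b=(\log n)^{-1/2}$. For $j=0,\dots,k$, center at $x_i$ a box with half widths $b2^{-j}$ and $b2^{j-k}$ in the first two variables, unrestricted in the others.

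Suppose all these boxes contain other design points. Each point occupies an interval of indices. So $\{0,\dots,k\}$ splits into some number $l$ of intervals occupied by distinct points. A given point occupies $[j,j']$ with probability at most $8b^22^{j-j'}/n$. The event therefore has probability at most
$$\sum_l\binom k{l-1}(8b^2)^l2^{-(k+1-l)}=8b^22^{-k}(1+16b^2)^k=o(1/n).$$
Thus every $x_i$ has a box free of other points.

Place a smooth bump of height $r_i$ on the concentric box of half the size. Bumps with the same $j$ have disjoint supports, so their sum has squared norm at most $C(n\log n)^{2m-1}\sum r_i^2$. Now sum over $j$.

(b) For dyadic $a\ge1$, approximate $f$ within $a/4$ by a member of $\mathcal N_{k_a}$, where $k_a$ counts the coefficients exceeding $a/\Lambda$. Each label has conditional probability at least $1/4$. Chernoff's bounds, with a union bound over these families, give
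$$|\{|f|>a\}|+P_n\{|f|>a\}\le CP_n\{yf<-a/2\}+Ck_a(\log n)/n .$$
By (2), $\Psi(a)k_a\le\Lambda\{M\int\Psi(f)+M^{1-2m}\|f\|^2\}$. Multiply the display by $\Psi(a)$ and sum over the $O(\log n)$ relevant values of $a$. Take $n/M$ to be a sufficiently large parameter, so that the term $\int\Psi(f)$ on the right is absorbed.

(c) Every wavelet support contains at most $\Lambda(n|B|+1)$ design points. Let $L$ be a large parameter. Apply the $L^1$ bound in (2) to shapes of volume at least $1/(Ln)$. Apply Cauchy–Schwarz and the first bound in (2) to the others. For all $g$ this gives
$$P_n|g|\le\Lambda(L\|g\|_1+L^{-1/2}n^{-m}\|g\|)+1/n .$$

By (3), the class in (c) is covered by $\exp(\Lambda nT^{-1/m})$ fixed sup norm balls of radius $T$ with centers $f'$ in the class. Hoeffding's inequality gives $P_n\min(|f'|,1)\le6\tau+\Lambda T^{-1/(2m)}$ for all centers. A member $f$ of the class in the ball around $f'$ has $\|f-f'\|_1\le8\tau+4T\tau$. Apply the display to $f-f'$, choosing first $T$ and $L$ large and then $\tau$ small. ∎

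### Proof of Proposition 2.1

Let $M=n^{1/(2m+1)}$ and $[g]=\|g\|_2+M^{-m}\|g\|$. Consider the sphere $[g]=LM^{-m}$, where $L$ is a large parameter. By (2), $\|g\|_\infty\le\Lambda LM^{1/2-m}<1/2$ there. As in Lin's proof, the loss at $\eta+g$ then equals the squared error.

By Lemma A.1(a), the criterion at $\eta+g$ exceeds its value at $\eta$ by at least $c[g]^2-\Lambda M^{-m}[g]-1/n$. This is positive for large $L$. By convexity the minimizer lies inside the sphere. Finally, $\mathcal E(f)\le K\|f-\eta\|_2$. ∎

### Proof of Lemma 3.1

Extend $\eta$ as above. Let $\varphi_r$ be a smooth symmetric probability density at scale $r$, supported in the ball of radius $r$. The norm $\|\cdot\|$ is dominated by the ordinary Sobolev norm of order $s$. For $|f|\le1$ we have $G(f)\le K\int(|\eta|-\eta f)$.

If $m\le2$, take $f=(\operatorname{sign}\eta)*\varphi_r$. Then $J(f)\le Cr^{-2s}$ and
$$\int_{R^d}(|\eta|-\eta f)\le\|\eta-\eta*\varphi_r\|_1\le Cr^m .$$
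Choose $r^m=\lambda^{\beta_1}$.

Now let $m\ge3$, so that $\beta=2/(2s+1)<1/3$. The second derivatives of $\eta$ lie in $\bigotimes^dH^1$ and are therefore Hölder continuous of order $1/2$. On bounded regions and for $g\le C$, this implies
$$|\{|\eta|\le\delta,\ |\nabla\eta|\ge g\}|\le C\delta g^{-5/3}.\tag{5}$$
To see this, cut each line parallel to the $j$th axis into segments of length $cg^{2/3}$. On a segment, $\partial_j\eta$ is within $g/(4d)$ of an affine function. So $\{|\partial_j\eta|\ge g/d\}$ lies in two intervals on which $\eta$ is monotone with slope at least $g/(2d)$ in absolute value. Each segment contributes at most $C\delta/g$, which proves (5).

Take a grid of cubes $B$ of side $a=\lambda^{2\beta/5}$, with a smooth partition of unity $\chi_B$ supported in the doubled cubes. Let $B^*$ be a fixed larger dilate. Let $q_B$ be the quadratic Taylor polynomial of $\eta$ at the center, so that $|\eta-q_B|\le C_0a^{5/2}$ on $B^*$.

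Call $B$ *active* if $\min_{B^*}|\eta|\le C_0a^{5/2}$, and put $g_B=a^{3/2}+\max_{B^*}|\nabla\eta|$. For an active cube, $|\eta|\le Cag_B$ on $B^*$. If $g_B\ge Ca^{3/2}$, then also $|\nabla\eta|\ge cg_B$ on a fixed fraction of $B^*$, since $\nabla\eta$ is within $O(a^{3/2})$ of an affine map. By (5), at most $Ca^{1-d}g^{-2/3}$ active cubes have $g\le g_B<2g$. For $g\le Ca^{3/2}$ this count is trivial.

For active cubes put
$$r_B=(\lambda/g_B)^{\beta/2}\le a,\qquad f_B=(\operatorname{sign}q_B)*\varphi_{r_B}.$$
For the others let $f_B$ be the constant sign of $\eta$ on $B^*$. Set $f=\sum\chi_Bf_B$. Away from the doubled active cubes, $f=\operatorname{sign}\eta$ and $f$ is locally constant.

A quadratic changes sign at most twice on a line, so $\operatorname{sign}q_B$ has total variation $O(a^{d-1})$ on $B^*$. On the doubled cube we therefore have
$$\|f_B-\operatorname{sign}q_B\|_1\le Cr_Ba^{d-1},\qquad\|\partial^\alpha f_B\|_2^2\le Cr_B^{1-2|\alpha|}a^{d-1}\quad(1\le|\alpha|\le s).$$
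Where $f_B\ne\operatorname{sign}q_B$ we have $|q_B|\le Cg_Br_B$. Derivatives of the cutoffs cost no more than those of $f_B$, since $r_B\le a$. Hence
$$G(f)+\lambda J(f)\le Ca^{5/2}+Ca^{d-1}\sum_{B\text{ active}}(g_Br_B^2+\lambda r_B^{1-2s})\le C\lambda^\beta\Big(1+\sum_{g\le C\text{ dyadic}}g^{1/3-\beta}\Big).$$
The last sum is bounded. ∎

### Proof of Lemma 3.2

The mixed difference of order $m$ and step $h$ in every variable equals $h^s$ times an average of translates of $\partial_1^m\cdots\partial_d^mf$. So if $Z+[0,mh]^d$ lies in the cube,
$$\int_Z|1-f|\le2^s\sum_{k\in\{0,\dots,m\}^d\setminus\{0\}}\int_{Z+kh}|1-f|+h^s|Z|^{1/2}J(f)^{1/2}.\tag{6}$$
Any of the coordinate directions may be reversed. We use (4) with $\lambda_0=(\log n)^A\lambda_j$, where $A$ is so large that $\Lambda\varepsilon(\lambda_0)=o(n^{-\gamma_j})$.

*The case $j=1$.* Take $\rho=1$ and
$$\eta(x)=t\Big\{D\sum_{l=1}^d\sin^2(\pi x_l/a)-1\Big\},\qquad t=c_1a^m,\quad a=c_2\min(\lambda,1)^{\beta_1/m}.$$
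We choose the constant $D$ large, then $c_1$ so small that the distribution is in $\mathcal P$, and then $c_2$ small.

Let $Z=\{\eta<0\}$ and $g=1-\bar f\ge0$. Apply (6) with $h=a/(m+1)$ to each of the $2^d$ parts into which the midplanes cut $Z$, shifting toward the interior. For large $D$, all shifted points lie in $Z'=\{\eta\ge cDt\}$. Thus
$$\int_Zg\le C_1\Big(\int_{Z'}g+\int o_f+a^sJ(f)^{1/2}\Big),$$
with $C_1$ independent of $D$.

Choose $D$ with $cD\ge2C_1$. Since $\eta\ge-t$,
$$\int\eta g\ge t\int_Zg-2C_1t\Big(\int o_f+a^sJ(f)^{1/2}\Big).$$
Combine this with Lemma 1.1, (4), and $Q(f_\lambda)\le Q(1)$. For $f=f_\lambda$ we obtain
$$t\int_Zg\le Ct^2a^{2s}/\lambda+o(t)\le(Cc_2+o(1))\,t .$$

The set $\{\eta\le-t/2\}$ has measure bounded below independently of small $a$. Also $g\ge1$ wherever $f_\lambda\le0$. For small $c_2$, then, $f_\lambda>0$ on half of that set, and $\mathcal E(f_\lambda)\ge ct$.

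*The case $j=2$.* If $\lambda$ exceeds a small constant, the preceding example gives a constant lower bound. Otherwise put $z=\sum x_l-d/2$ and $\eta=cz$. Let $\rho=2K/(K+1)$ where $z>0$, and $\rho=2/(K+1)$ elsewhere. In the rest of this proof, $C$ and $c$ do not depend on $K$.

Let $a=(K\lambda)^{1/(2s+1)}$. Compare $f_\lambda$ with a smooth function of $z/a$ that rises from $-1$ at $z=-a$ to $1$ at $z=0$. That function has $G\le Ca^2/K$ and $J\le Ca^{1-2s}$. By (4), $f_\lambda$ satisfies bounds of the same form.

Apply (6) with $h=\delta a$ and $Z=\{-h/2<z<-h/4\}\cap[1/4,3/4]^d$, whose measure is of order $h$. On the shifted sets $z\ge h/2$, so the integrand of $G$ is at least $ch|1-f_\lambda|$. Therefore
$$\int_Z|1-f_\lambda|\le Ch\{(K\delta^2)^{-1}+\delta^{s-1/2}\}.$$
Choose $\delta$ small and then $K_0$ large. Then $f_\lambda>0$ on half of $Z$, so $\mathcal E(f_\lambda)\ge ch^2/K$. This is a constant multiple of $\lambda^{\beta_2}$. ∎

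### A lemma on pure noise

From now on the design is uniform, $\lambda\le1/n$, and $|\eta|\le\min(\varepsilon,1/2)$. We begin with two observations.

First, tile a union $U$ of grid cubes by boxes $B$ of volume $v\in[L/N,2L/N]$, where $L\ge1$. Let $0\le\phi_B\le1$ be rescaled copies of a fixed smooth bump, each at least $1/2$ on half of its box. For any signs $e_B$,
$$\lambda J\Big(\sum e_B\phi_B\Big)\le C\lambda v^{-2m}\le C\varepsilon L^{-2},\qquad E\sum_B|P_n(y\phi_B)|\ge c|U|\varepsilon L^{-1/2}.\tag{7}$$
The second bound is Khintchine's inequality. The sum in it has standard deviation $O(n^{-1/2})$ by bounded differences. Take $U$ to be the whole cube, $L$ a large constant, and $e_B$ the sign of $P_n(y\phi_B)$. With probability tending to one,
$$\min Q\le1-c\varepsilon.\tag{8}$$

Second, suppose that $\lambda\ge n^{-2m}/\Lambda$. Apply Lemma A.1(a) with $N/M$ a large parameter. By Lemma 1.1, $Q(f)\le1$ implies
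$$\tfrac14\int o_f+\lambda J(f)\le2\varepsilon+\tfrac18\varepsilon\|f\|_1+\Lambda\varepsilon N^{-m}J(f)^{1/2}.$$
Hence, with probability at least $1-n^{-2}$,
$$Q(f)\le1\text{ implies }f\in\mathcal K\text{ and }\int o_f\le\Lambda\varepsilon,\qquad\text{and }\sup_{\mathcal K}P_n|f|\le\Lambda.\tag{9}$$

For $w:[0,1]^d\to[0,1]$ and $\xi=1-yf(x)$, consider the modified losses
$$\text{(I)}\quad\ell_w=\tfrac12\{(\xi+w(x))_++(\xi-w(x))_+\},\qquad\text{(II)}\quad\ell_w=\max(\xi,w(x)).$$
Both are jointly convex in $(f,w)$ and nondecreasing in $w$. Both equal $\ell$ at $w=0$ and equal $1$ at $f=0$. Put $Q_w(f)=P_n\ell_w+\lambda J(f)$ and $V(w)=\min Q_w\in[0,1]$.

**Lemma A.3** *Let $\eta=0$, let $\lambda\ge n^{-2m}/\Lambda$, and let $\tau$ be a small parameter. For loss (I), assume also that $\varepsilon\le\tau^4/\Lambda$, with $\Lambda$ sufficiently large and independent of $\tau$. There is a parameter $\omega$ with the following property. For any fixed family of at most $\exp(\omega N)$ sets $F$ with $|F|\ge\tau$, with probability tending to one,*
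$$V(\tau1_F)\ge V(0)+\omega\varepsilon\quad\text{for all }F\text{ in the family.}$$

Proof: The function $\Phi(w)=EV(w)-EV(0)$ is convex and nondecreasing. By (9), the minimizers of all the $Q_w$ lie in $\mathcal K$. Exceptional events contribute $O(n^{-2})$ to the expectations below, which is negligible.

*Step 1: unions of cubes.* Let $r$ be a small parameter. Let $U$, with $|U|\ge r$, be a union of grid cubes whose side is at least some negative power of $\log n$. We claim that
$$\Phi(r1_U)\ge r^8\varepsilon/\Lambda,\tag{10}$$
where $\Lambda$ does not depend on that side. For loss (I) we assume $\varepsilon\le r^2/\Lambda$. Let $w=r1_U$, let $f$ minimize $Q_w$, and let $g=r\sum e_B\phi_B$ as in (7).

For loss (II), the hinge loss at $f+g$ is at most $\ell_w-yg$. Choosing the signs to match the labels gives
$$\Phi(w)\ge\varepsilon(cr^2L^{-1/2}-\Lambda L^{-1}).$$
Taking $L=\Lambda r^{-4}$ proves (10).

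For loss (I), replace a randomly chosen fraction $p$ of the observations by fresh ones. Primes denote the new sample, which has the same law as the old. By Lemma A.1(a), $EQ'_w(f)\le EV(w)+\Lambda p\varepsilon$. Put
$$D(x,y)=\tfrac12\{(1-y(f(x)+r))_+-(1-y(f(x)-r))_+\}.$$
By convexity,
$$Q'(f+g)\le Q'_w(f)+\sum_Be_BZ_B+\lambda J(g),\qquad Z_B=P'_n(\phi_BD)+2\lambda rJ(f,\phi_B).$$

At every $x$ we have $D(x,-1)-D(x,1)\ge r$. Condition on everything except the fresh labels and apply Khintchine's inequality. This gives $E|Z_B|\ge cr\sqrt{pnv}/n$, provided $pnv\ge1$. With $e_B=-\operatorname{sign}Z_B$ we obtain
$$\Phi(w)\ge\varepsilon\big(cr^2\sqrt{p/L}-\Lambda p-CL^{-2}\big).$$
Take $a=cr^2/(2\Lambda)$, $L=2C/a^2$ and $p=a^2/L$. The condition $pnv\ge1$ holds when $\varepsilon\le a$, and (10) follows.

*Step 2: arbitrary sets.* Let $b$ be a small parameter. For $t\in[-b,b]^d$, define a diffeomorphism of the cube by $\Theta_t(x)_l=x_l+t_lx_l(1-x_l)$. Its Jacobian is $1+O(b)$. The chain rule in one variable, followed by tensoring, gives $\|f\circ\Theta_t\|^2\le(1+Cb)\|f\|^2$. We claim that
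$$\Phi(w\circ\Theta_t)\le\Phi(w)+\Lambda b\varepsilon.\tag{11}$$

Let $f$ minimize $Q_w$. Replace $f$, $w$ and $x_i$ by $f\circ\Theta_t$, $w\circ\Theta_t$ and $\Theta_t^{-1}x_i$. The losses are unchanged, and the penalty grows by at most $\Lambda b\varepsilon$.

Next restore the uniform design by maximal coupling. This discards observation $i$ with a probability $\pi(x_i)\le Cb$ and draws a fresh replacement. The replacements have subprobability density at most $Cb$.

Since $E[\ell_w-1\mid x]\ge0$, Lemma A.1(a) bounds the expected effect of the deletions on the centered criterion by
$$-P_n\{\pi(\ell_w-1)\}\le\Lambda b\varepsilon .$$
Since $P_n\ell_w\le1$, it bounds the effect of the replacements by $CbP(\ell_w-1)\le\Lambda b\varepsilon$. This proves (11).

Now let $w=\tau1_F$, and let $w^*$ be the average of $w\circ\Theta_t$ over $t$. By convexity, $\Phi(w^*)\le\Phi(w)+\Lambda b\varepsilon$. We have $w^*\le\tau$ and $\int w^*\ge\tau^2/2$, so $|\{w^*\ge\tau^2/4\}|\ge\tau/4$.

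The value $w^*(x)$ is an average of $w$ over a box with half widths $bx_l(1-x_l)$. So $w^*$ is $C/(b\tau)$-Lipschitz at distance at least $c\tau$ from the boundary. It follows that $w^*\ge r1_U$ with $r=\tau^2/8$ and $U$ as in Step 1.

The bound (10) does not depend on $b$. Choosing $b$ small gives a parameter $\omega_0$ such that $\Phi(\tau1_F)\ge\omega_0\varepsilon$ whenever $|F|\ge\tau$.

*Step 3: concentration.* Call a sample *good* if (9) holds and Lemma A.1(b) holds for $h=(-yt)_+$. We have $|\ell_w-(-yf^T)_+|\le\Lambda T$ everywhere. So for two good samples that differ in $k$ observations, the values of $V(w)$ differ by at most
$$\Lambda\varepsilon T^{-1/(4m)}+\Lambda Tk/n .$$

In a product space, a set of probability at least $1/3$ is within Hamming distance $k$ of the sample except with probability $3\exp(-k^2/n)$ (Talagrand, 1995, Proposition 2.1.1). Apply this with $k=\varepsilon n/T^2$ to the good samples on each side of a median of $V(w)$. The probability of a good sample with $V(w)$ farther than $\Lambda\varepsilon T^{-1/(4m)}$ from the median is at most $6\exp(-N/T^4)$.

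Since $0\le V\le1$, the median may be replaced by the mean. Choose $T$ so that this distance is at most $\omega_0\varepsilon/4$. A union bound finishes the proof with any parameter $\omega\le\min(\omega_0,T^{-4})/2$. ∎

### Proof of Theorem 3.2

Let $|\eta|\le\theta\varepsilon$, where the small parameter $\theta$ is chosen last. On one design, use common uniform variables to generate labels $y^+,y^0,y^-$ with means $\eta,0,-\eta$. Given the design and one label vector, each other vector differs from it at a given index with probability at most $4\theta\varepsilon$.

Let $Q^+,Q^0,Q^-$ be the three criteria. Let $f_+$ be the SVM for $y^+$, and let $f_-$ be minus the SVM for $-y^-$. Then $f_-$ minimizes $Q^-$, and $-f_-$ has the law of $f_+$. Put
$$u=f_+-f_-,\qquad\tilde f=(f_++f_-)/2 .$$

Let $\mathcal S$ be the event that $\{\sigma f_+<0\}$ and $\{\sigma f_->0\}$ both have measure less than $\theta$. By symmetry it suffices to prove $\Pr(\mathcal S)\le1/3$.

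On $\mathcal S$ we have $|f_+|\le|u|$ outside a set of measure $2\theta$. So for $\tau\ge2\theta$, the statements
$$|\{|f_+|\ge4\tau\}|>2\tau,\tag{12}$$
$$|\{|u|\ge4\tau\}|<\tau\tag{13}$$
cannot both hold on $\mathcal S$. We show that both do hold on $\mathcal S$, apart from events of total probability at most $1/3$. Each use of Markov's inequality below has failure probability $o(1)$, at the price of one more logarithm in $\Lambda$.

**A criterion for (13).** Suppose $\lambda\ge n^{-2m}/\Lambda$. Changing a label changes the loss by at most $2|f(x_i)|$. Apply (9) and Markov's inequality to each of the three minimizers. With $V$ and $Q_w$ referring to the labels $y^0$, we get
$$Q^0(f_\pm)\le V(0)+\Lambda\theta\varepsilon.\tag{14}$$
Comparison with the midpoint gives $\lambda J(u)\le\Lambda\theta\varepsilon$. Hence $\|u\|\le\Lambda\theta^{1/2}N^m$.

Take $\omega$ from Lemma A.3. For small $\theta$, (3) places $u$ within $\tau$ of one of at most $\exp(\omega N)$ fixed functions $u'$. The set $F=\{|u'|\ge3\tau\}$ contains $\{|u|\ge4\tau\}$, and $\tau1_F\le|u|/2$. By Lemma A.3, (13) therefore follows from
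$$Q_w(\tilde f)<V(0)+\omega\varepsilon\quad\text{for all }w\le\min(1,|u|/2).\tag{15}$$

**Case 1: $\varepsilon\le\varepsilon_0$, where the parameter $\varepsilon_0$ is chosen below.** If (12) fails, then $\|f_+\|_1\le6\tau+\Lambda\varepsilon$ by (9). By (8), $P_n(y^+f_+)\ge c\varepsilon$. Lemma A.1(a) with $M=LN$ then gives
$$c\le\Lambda\{L^{1/2}(\tau+\varepsilon)+L^{-1/2}\},$$
provided $L\varepsilon^2\le1$. Choose $L$ large, then $\tau$ small, and then $\varepsilon_0$ small, so that this is false. Then (12) holds. Decrease $\varepsilon_0$ further so that Lemma A.3 applies to loss (I).

For that loss and $w\le|u|/2$, convexity gives
$$Q_w(\tilde f)\le\tfrac12\{Q^0(f_+)+Q^0(f_-)\}.$$
So (14) implies (15) for small $\theta$.

**Case 2: $\varepsilon>\varepsilon_0$.** Here $\kappa=\lambda n^{2m}\le\Lambda$. Lemma A.2(a) gives $Q^\pm(f_\pm)\le\Lambda\kappa$, and hence $\|f_\pm\|\le\Lambda n^m$. Lemma A.2(b) then gives $\|f_\pm\|_1+P_n\Psi(f_\pm)\le\Lambda$. In particular $f_\pm\in\mathcal K$, and $\sup_{\mathcal K}P_n|f|\le\Lambda$ by Lemma A.1(a).

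By (8), $P_n\min(|f_+|,1)\ge c\varepsilon_0$. Lemma A.2(c) yields a parameter $\tau$ for which (12) holds. It remains to prove (13).

*Changing the labels.* Let $I$ be the set of indices where $y^+$ and $y^-$ differ. Markov's inequality gives $P_n\{\Psi(f_-)1_I\}\le\Lambda\theta$. Use Lemma A.2(a) to find $g$ that equals $-2f_-(x_i)$ at those $i\in I$ with $|f_-(x_i)|\le1/\kappa$, and vanishes at all other design points. Then
$$P_ng^2\le\Lambda\theta,\qquad\|g\|^2\le\Lambda\theta n^{2m}.$$
At the corrected points the loss is unchanged. At the other points of $I$ it grows by at most $2\kappa\Psi(f_-)$. Thus $Q^+(f_-+g)\le\min Q^-+\Lambda\kappa\theta^{1/2}$. The same argument with the signs exchanged bounds $\min Q^-$, so
$$Q^+(f_-+g)\le Q^+(f_+)+\Lambda\kappa\theta^{1/2}.$$

The optimality conditions for $f_+$ provide weights $\alpha_i\in[0,1]$ with $2\lambda J(f_+,f)=P_n(\alpha y^+f)$ for all $f$. Here $\alpha_i=1$ if $y_i^+f_+(x_i)<1$, and $\alpha_i=0$ if $y_i^+f_+(x_i)>1$. Consequently
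$$Q^+(f)-Q^+(f_+)\ge\lambda J(f-f_+)+P_n\{\alpha(y^+f-1)_+\}.$$
Taking $f=f_-+g$ gives
$$\|u\|\le\Lambda\theta^{1/4}n^m,\qquad P_n\{\alpha(y^+(f_-+g)-1)_+\}\le\Lambda\kappa\theta^{1/2}.\tag{16}$$

*Compression.* Let $\delta$ be a small parameter, and let $a$ be a much smaller one with $a\kappa<1$. We claim that on $\mathcal S$, apart from an event of probability $o(1)$, fewer than $k=\lceil\delta n\rceil$ indices have both $y_i^+=-\sigma(x_i)$ and $\alpha_i\le a\kappa$.

Suppose that $I'$ consists of $k$ such indices. Since $\alpha_i<1$, we have $\sigma f_+\le-1$ at these points. Let $f'$ minimize over $\mathcal K$ the criterion $Q^+$ with the terms in $I'$ deleted, chosen as a function of the remaining data. The optimality conditions give
$$\lambda J(f_+-f')\le n^{-1}\sum_{i\in I'}\alpha_i|f_+-f'|(x_i)\le\Lambda a\kappa .$$
By (3), $f_+-f'$ is within $1/3$ of one of $\exp(\Lambda a^{1/(2m)}n)$ fixed functions $v$.

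The set $W=\{\sigma(f'+v)\le-2/3\}$ contains every $x_i$ with $i\in I'$. It lies in $\{\sigma f_+<0\}$, so $|W|<\theta$. For fixed $I'$ and $v$, however, $W$ is independent of those $k$ points. The event therefore has probability at most
$$\binom nk\exp(\Lambda a^{1/(2m)}n)\,\theta^k .$$
This tends to zero for small $a$ and $\theta$, which proves the claim.

Put $\xi_i^\pm=1-y_i^0f_\pm(x_i)$. Combine the claim with (16), and repeat the argument with the signs exchanged. For small $\theta$ we find that, on $\mathcal S$, all but $C\delta n$ indices satisfy
$$y_i^+=y_i^0=y_i^-,\qquad\xi_i^+\ge-\delta,\qquad\xi_i^-\ge-\delta.\tag{17}$$

*Conclusion.* At the indices in (17), $|u(x_i)|\le(\xi_i^+)_++(\xi_i^-)_++\delta$. Hence $P_n\min(|u|,1)\le\Lambda\kappa+C\delta$. By (16), (3) and Hoeffding's inequality, for small $\theta$ we also have
$$\int\min(|u|,1)\le\Lambda\kappa+C\delta .$$
If $\Lambda\kappa\le\tau^2$, this proves (13) for small $\delta$.

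Otherwise $\lambda\ge n^{-2m}/\Lambda$, and we use (15) with loss (II). Let $w\le\min(1,|u|/2)$. At the indices in (17),
$$1-y_i^0\tilde f(x_i)=\min(\xi_i^+,\xi_i^-)+|u(x_i)|/2\ge w(x_i)-\delta .$$
So $\ell_w\le\ell+\delta$ at those indices, while $\ell_w\le\ell+1$ always. By (14),
$$Q_w(\tilde f)\le V(0)+\Lambda\theta\varepsilon+C\delta .$$
Since $\varepsilon>\varepsilon_0$, choosing $\delta$, then $a$, and then $\theta$ sufficiently small gives (15). ∎

### Proof of Theorem 3.1

For $d\ge2$ we have $1<\gamma_j/\beta_j<2m$. So $n^{-2m}\le\lambda_j$ and $(\log n)^A\lambda_j\le1/n$ for large $n$.

For the upper bound, take $j$ with $\gamma_j=\gamma$, and set $\lambda=\lambda_j$. Compare $f_\lambda$ with the function in Lemma 3.1. By (4) and Lemma 1.1,
$$\mathcal E(f_\lambda)\le G(f_\lambda)\le\Lambda n^{-\gamma}$$
with probability at least $1-n^{-2}$. Since $\mathcal E\le1$, the same bound holds in expectation.

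For the lower bound, fix $j$ and take $A$ from Lemma 3.2. That lemma covers $\lambda\ge(\log n)^A\lambda_j$. For every smaller $\lambda$ we have $\varepsilon(\lambda)\ge n^{-\gamma_j}/\Lambda$. Take a uniform design and the constant function $\eta=n^{-\gamma_j}/\Lambda$, with $\Lambda$ large enough for Theorem 3.2. That theorem with $\sigma=1$ gives $E\,\mathcal E(f_\lambda)\ge n^{-\gamma_j}/\Lambda$.

For $j=1$, both examples have a uniform design and an additive $\eta$. ∎

## References

[1] Aizenman, M., and Wehr, J., "Rounding Effects of Quenched Randomness on First-Order Phase Transitions", *Communications in Mathematical Physics*, Vol. 130, 1990.

[2] Blanchard, G., Bousquet, O., and Massart, P., "Statistical Performance of Support Vector Machines", *The Annals of Statistics*, Vol. 36, 2008.

[3] Cabannes, V., and Vigogna, S., "A Case of Exponential Convergence Rates for SVM", arXiv:2205.10055, 2022.

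[4] Chen, D.-R., Wu, Q., Ying, Y., and Zhou, D.-X., "Support Vector Machine Soft Margin Classifiers: Error Analysis", *Journal of Machine Learning Research*, Vol. 5, 2004.

[5] Daniely, A., Linial, N., and Shalev-Shwartz, S., "The Complexity of Learning Halfspaces Using Generalized Linear Methods", *Conference on Learning Theory*, 2014.

[6] Daubechies, I., *Ten Lectures on Wavelets*, 1992.

[7] Dũng, D., Temlyakov, V., and Ullrich, T., *Hyperbolic Cross Approximation*, 2018.

[8] Hamm, T., and Steinwart, I., "Adaptive Learning Rates for Support Vector Machines Working on Data with Low Intrinsic Dimension", *The Annals of Statistics*, Vol. 49, 2021.

[9] Kalogridis, I., "Generalized Nonparametric Regression in Reproducing Kernel Hilbert Spaces: Consistency and Rates of Convergence", arXiv:2606.22993, 2026.

[10] Ledoux, M., and Talagrand, M., *Probability in Banach Spaces*, 1991.

[11] Lin, Y., "Support Vector Machines and the Bayes Rule in Classification", Technical Report 1014, Department of Statistics, University of Wisconsin, 1999.

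[12] Lin, Y., "Some Asymptotic Properties of the Support Vector Machine", Technical Report, Department of Statistics, University of Wisconsin, 2000.

[13] Littlestone, N., and Warmuth, M., "Relating Data Compression and Learnability", manuscript, 1986.

[14] Steinwart, I., and Scovel, C., "Fast Rates for Support Vector Machines Using Gaussian Kernels", *The Annals of Statistics*, Vol. 35, 2007.

[15] Talagrand, M., "Concentration of Measure and Isoperimetric Inequalities in Product Spaces", *Publications Mathématiques de l'IHÉS*, Vol. 81, 1995.

[16] Zhang, T., "Statistical Behavior and Consistency of Classification Methods Based on Convex Risk Minimization", *The Annals of Statistics*, Vol. 32, 2004.
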